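\documentclass[preprint,times]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\BAlg}{{\cal B}}
\newcommand{\Opt}{\mathrm{Opt}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Bounded memory suffices for exact $k$-competitiveness in spaces of bounded aspect ratio, and in all spaces for two servers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The Work Function Algorithm (WFA) has the optimal deterministic competitive ratio $k$ for the $k$-server problem, but its moves depend on all past requests. Colussi showed that, when the nonzero distances lie between $\delta$ and $\Delta$, periodic restarts make the time per request constant. They add $\varepsilon$ to the ratio, and the history to be kept grows like $1/\varepsilon$.

We remove the $\varepsilon$. Under the same assumption, we give a deterministic algorithm that is exactly $k$-competitive, remembers $O(k^3\Delta/\delta)$ points, and uses $(k\Delta/\delta)^{O(k)}$ memory and time per request. If the distances are integers, as in an unweighted graph of diameter $\Delta$, memory and time are polynomial in $k$ and $\Delta$. These bounds depend neither on the number of requests nor on the number of points.

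For two servers we also remove the assumption: a deterministic algorithm with $O(1)$ memory and $O(1)$ operations per request is exactly $2$-competitive in every metric space.
\end{abstract}

\maketitle

\section*{Introduction}

An on-line algorithm answers each request of a sequence $\rho=r_1,\dots,r_n$ without seeing the later ones. Following Sleator and Tarjan \cite{ST85}, it is called $\alpha$-competitive if its cost is at most $\alpha C_{\Opt}(\rho)$ plus a term independent of $\rho$, where $C_{\Opt}(\rho)$ is the optimal off-line cost.

In the $k$-server problem the requests are points of a metric space $(V,d)$. One of $k\ge2$ servers must move to each request, and the cost is the distance traveled. A configuration is a multiset of $k$ points, $A_0$ is the initial configuration, and $d(X,Y)$ is the least cost of moving from $X$ to $Y$. No deterministic algorithm has ratio below $k$ in a space with more than $k$ points \cite{MMS90}.

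The work function $w_i(X)$ is the least cost of serving $r_1,\dots,r_i$ and ending in $X$. It satisfies $w_0(X)=d(A_0,X)$ and
\begin{equation}\label{rec}
 w_i(X)=\min_{x\in X}\{w_{i-1}(X-x+r_i)+d(r_i,x)\}.
\end{equation}
From configuration $A_{i-1}$, the Work Function Algorithm (WFA) moves a server that attains this minimum for $X=A_{i-1}$. Koutsoupias and Papadimitriou \cite{KP95} proved it $(2k-1)$-competitive. Recently Coester, Koutsoupias and Zbysi\'nski \cite{CKZ26} proved it $k$-competitive.

The known implementations of WFA are expensive. They either solve a flow problem that grows with the history \cite{RBM09,RS22} or tabulate the work function on all configurations of a finite space.

Algorithms with constant time per request have therefore received much attention. On trees, Double Coverage attains ratio $k$ \cite{CLtree}, but the published results for general spaces lose in the ratio. WFA on a moving window is not competitive \cite{RM08}. The randomized memoryless algorithm Harmonic is $2k^4$-competitive \cite{H26}. For two servers, the best published deterministic ratio with constant time that we know of is $4$, by Chrobak and Larmore \cite{CLfast}. Trackless algorithms, which remember no points other than the server positions, cannot go below $23/11$ deterministically \cite{BL00}.

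The closest work is that of Colussi \cite{C12}. He showed that an $\alpha$-competitive algorithm for a metrical task system of bounded diameter stays $(\alpha+\varepsilon)$-competitive if it restarts whenever it has paid enough. Suppose that the nonzero distances of $V$ lie in $[\delta,\Delta]$. Combined with \cite{CKZ26}, his method gives ratio $k+\varepsilon$ with a history of $O(k^3\Delta/(\varepsilon\delta))$ requests, for $0<\varepsilon\le1$.

Here we show that no loss in the ratio is necessary. Under the same assumption we obtain ratio exactly $k$ with $O(k^3\Delta/\delta)$ stored points, and with $(k\Delta/\delta)^{O(k)}$ memory and time per request (Theorem~\ref{main}). The idea is to ask, after a long phase, whether $k-1$ off-line servers could have served it almost as cheaply as $k$. If so, WFA was essentially $(k-1)$-competitive in that phase, and the saving pays for a restart. If not, every optimal solution uses all its servers in the phase, and the older points can be forgotten without changing the work function.

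Moreover, when the distances are integers at most $\Delta$, the same algorithm can be implemented with memory and time per request polynomial in $k$ and $\Delta$ (Theorem~\ref{poly}). Finally, for $k=2$, a different algorithm is exactly $2$-competitive in every metric space, with memory and time per request bounded by an absolute constant (Theorem~\ref{two}).

All three results are deterministic and all time bounds are worst-case. A point or a real number occupies one memory cell. A distance evaluation, an arithmetic operation or a comparison takes one step. We do not know whether ratio $k$ is attainable with bounded memory when $k\ge3$ and the aspect ratio $\Delta/\delta$ is unbounded.

\section{WFA against an adversary with fewer servers.}\label{weak}

In this section and the next two, all distances are at most $\Delta$. We use the standard facts that $|w_i(X)-w_i(Y)|\le d(X,Y)$, that $w_{i-1}\le w_i\le w_{i-1}+2\Delta$, and that $w_i(X)=w_{i-1}(X)$ when $r_i\in X$.

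Fix an execution of WFA, and let $P$ be the set of initial and requested points. The extended cost \cite{CLgames} of $r_i$ is
\[
 \pi_i=\max_X\,\{w_i(X)-w_{i-1}(X)\},
\]
where $X$ ranges over the configurations in $P$. For a segment $I=r_{s+1},\dots,r_t$, let $C(I)$ be the cost that WFA pays in it, and let $\Pi(I)=\pi_{s+1}+\dots+\pi_t$. Let $\Opt_h(I)$ be the least cost of serving $I$ with $h$ servers whose initial positions are chosen freely.

WFA pays $w_i(A_{i-1})-w_i(A_i)\le\pi_i+w_{i-1}(A_{i-1})-w_i(A_i)$ for $r_i$. Also $w_t(A_t)\ge\min w_s+\Opt_k(I)$ and $w_s(A_s)\le\min w_s+k\Delta$. Summing over $I$ gives
\begin{equation}\label{ext}
 C(I)\le\Pi(I)-\Opt_k(I)+k\Delta .
\end{equation}

We need to bound $\Pi(I)$ in terms of $\Opt_h(I)$. Koutsoupias \cite{K99} obtained the factor $2h$, and \cite{CKZ26} gives $h+1$ for $h=k$. The determinant representation and the potential in the following proof are those of \cite{CKZ26}. We write a request as a rank-one update, so that the potential can be applied to a projection onto $h$ dimensions.

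\begin{lemma}\label{fewer}
For every segment $I$ and every $1\le h\le k$,
\[
 \Pi(I)\le(h+1)\,\Opt_h(I)+\tfrac32h(h+1)\Delta .
\]
\end{lemma}

\begin{proof}
Give each point of $P$ $k$ \emph{ordinary labels}. Give each request one further label, also written $r_i$. A set of $k$ labels stands for a configuration.

Consider finite sums $\sum_a c_az^a$ with real exponents. Their coefficients are rational functions over $\mathbb Q$ in independent variables $\gamma_{j,x}$ and $\xi_{i,x}$. Let $K$ be the fraction field of these sums. The valuation $\nu$ of a sum is its least exponent; we put $\nu(0)=\infty$ and $\nu(f/g)=\nu(f)-\nu(g)$. Call a linear combination \emph{integral} if its coefficients have nonnegative valuation. We use two facts.
\begin{itemize}
\item[(a)] If $\xi_1,\dots,\xi_m$ are distinct variables occurring in none of $f_0,\dots,f_m$, then $\nu(f_0+\sum_j\xi_jf_j)=\min_{0\le j\le m}\nu(f_j)$, since the leading terms cannot cancel.
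\item[(b)] From a finite spanning family of vectors, choose a basis whose determinant has least valuation. By Cramer's rule, every member of the family is an integral combination of this basis.
\end{itemize}

\emph{The representation.} Let $A_0=\{a_1,\dots,a_k\}$. For each label $x$ define vectors in $K^k$ by
\begin{equation}\label{update}
 q^0_x=\bigl(\gamma_{j,x}z^{d(a_j,x)}\bigr)_{j=1}^k,\qquad
 q^i_x=q^{i-1}_x+\xi_{i,x}\,z^{d(r_i,x)-\pi_i}\,q^{i-1}_{r_i}.
\end{equation}
Let $g_i(X)=\nu(\det(q^i_x)_{x\in X})$. Then $g_0=w_0$, since different matchings give different monomials. By multilinearity and (a),
\begin{equation}\label{detrec}
 g_i(X)=\min\Bigl\{g_{i-1}(X),\ \min_{x\in X}\{g_{i-1}(X-x+r_i)+d(r_i,x)\}-\pi_i\Bigr\},
\end{equation}
where a term with a repeated label is infinite. Since $w_i-\pi_i\le w_{i-1}$, induction and \eqref{rec} give $g_i=w_i-(\pi_1+\dots+\pi_i)$.

Take a set $X$ of ordinary labels attaining $\pi_i$, and write $q^{i-1}_{r_i}=\sum_{x\in X}c_xq^{i-1}_x$. Cramer's rule gives
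\[
 \nu(c_x)=w_{i-1}(X-x+r_i)-w_{i-1}(X)\ge\pi_i-d(r_i,x).
\]
Consequently
\begin{equation}\label{inside}
 z^{-\pi_i}q^{i-1}_{r_i}\ \text{ is an integral combination of the vectors }\ z^{-d(r_i,x)}q^{i-1}_x .
\end{equation}

\emph{The projection.} Fix a set $Z$ of $k-h$ ordinary labels. Choose a linear surjection $K^k\to K^h$ whose kernel is spanned by the vectors $q^s_x$, $x\in Z$, and whose matrix involves no $\xi_{i,x}$ with $i>s$. For $s\le i\le t$, let $p^i_x$ be the image of $q^i_x$. For a set $Y$ of $h$ labels, let $f_i(Y)=\nu(\det(p^i_y)_{y\in Y})$. The update in \eqref{update} and property \eqref{inside} pass to the vectors $p^i_x$. Hence the functions $f_i$ also satisfy \eqref{detrec}.

The value $f_s(Y)$ is infinite if $Y$ meets $Z$. Otherwise it equals $w_s(Y+Z)$ plus a constant. So all finite values of $f_s$ are at most $m+h\Delta$, where $m=\min f_s$.

Take an optimal $h$-server solution for $I$. List for each server the labels of the requests it serves. End the list with an ordinary label of its last point, or of any point if it serves nothing. These $h$ final labels can be chosen distinct and outside $Z$. Let $Y_i$ contain, from each list, the first label not among $r_{s+1},\dots,r_i$. If $y$ follows $r_i$ in its list, then $Y_{i-1}=Y_i-y+r_i$, and so $f_i(Y_i)\le f_{i-1}(Y_{i-1})+d(r_i,y)-\pi_i$. Therefore
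\begin{equation}\label{follow}
 f_t(Y_t)\le m+h\Delta+\Opt_h(I)-\Pi(I).
\end{equation}

\emph{The potential.} Regard vectors of $K^h$ as linear forms. Their products lie in the space of quadratic forms, of dimension $N=h(h+1)/2$. If a basis of $K^h$ has determinant $D$, its $N$ pairwise products have determinant $D^{h+1}$.

Let $L_i$ be the set of integral combinations of the forms $z^{-d(x,y)}p^i_xp^i_y$, with $x=y$ allowed. Let $\Psi_i$ be the least valuation of a determinant of $N$ elements of $L_i$. By multilinearity, it suffices to consider determinants of generators. By (b), $z^\Delta L_s$ consists of integral combinations of the products of a basis attaining $m$. Also, $L_t$ contains all products $p^t_xp^t_y$. Thus
\begin{equation}\label{ends}
 \Psi_s\ge(h+1)m-N\Delta,\qquad \Psi_t\le(h+1)f_t(Y_t).
\end{equation}

Fix $i$ with $s<i\le t$, and abbreviate $r=r_i$, $p_x=p^{i-1}_x$, $\xi_x=\xi_{i,x}$ and $u=z^{-\pi_i}p_r$. Let $\Lambda$ be the set of integral combinations of the vectors $z^{-d(r,x)}p_x$. It has $h$ generators by (b), and it contains $u$ by \eqref{inside}. Now
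\begin{align*}
 z^{-d(x,y)}p^i_xp^i_y=z^{-d(x,y)}p_xp_y+u\bigl(&\xi_xz^{d(r,x)-d(x,y)}p_y+\xi_yz^{d(r,y)-d(x,y)}p_x\\
 &+\xi_x\xi_yz^{d(r,x)+d(r,y)-d(x,y)}u\bigr).
\end{align*}
By the triangle inequality the parenthesis lies in $\Lambda$. So $L_i\subseteq L_{i-1}+u\Lambda$, while $z^{\pi_i}u\Lambda=p_r\Lambda\subseteq L_{i-1}$. A nonzero determinant uses each of the $h$ generators of $u\Lambda$ at most once. Hence $\Psi_i\ge\Psi_{i-1}-h\pi_i$.

Summing over $I$ and using \eqref{follow} and \eqref{ends}, we get
\[
 (h+1)\bigl(m+h\Delta+\Opt_h(I)-\Pi(I)\bigr)\ge(h+1)m-N\Delta-h\,\Pi(I),
\]
which is the stated inequality.
\end{proof}

Together, \eqref{ext} and Lemma~\ref{fewer} give
\begin{equation}\label{hk}
 C(I)\le(h+1)\,\Opt_h(I)-\Opt_k(I)+\bigl(\tfrac32h(h+1)+k\bigr)\Delta .
\end{equation}

\section{Forgetting history with no loss in the ratio.}\label{forget}

Algorithm $\BAlg$ ignores requests to points that it already covers. It serves the other requests with WFA and divides them into phases. A phase $\phi$ ends as soon as the cost paid in it reaches $6k^3\Delta$. At that moment $\BAlg$ tests the condition
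\begin{equation}\label{condition}
 \Opt_{k-1}(\phi)\le\Opt_k(\phi)+2k\Delta .
\end{equation}
If it holds, $\BAlg$ restarts WFA with the current configuration as the initial one. Otherwise it continues the same execution of WFA.

\paragraph{Competitiveness}
Consider an execution that ends with a restart. It consists of a possibly empty segment $I$, followed by a phase $\phi$ that satisfies \eqref{condition}. Apply \eqref{hk} to $I$ with $h=k$, and to $\phi$ with $h=k-1$:
\begin{align*}
 C(I)&\le k\,\Opt_k(I)+\tfrac12(3k^2+5k)\Delta,\\
 C(\phi)&\le(k-1)\,\Opt_k(\phi)+\tfrac12(7k^2-k)\Delta .
\end{align*}
Since $C(\phi)\ge6k^3\Delta$, the second line forces $\Opt_k(\phi)\ge6k^2\Delta$. The two additive terms sum to $(5k^2+2k)\Delta\le6k^2\Delta$. Therefore
\[
 C(I)+C(\phi)\le k\,\Opt_k(I)+k\,\Opt_k(\phi),
\]
with no additive term.

For the last, unfinished execution we use only the first line, whose additive term is at most $3k^2\Delta$. All these segments occupy disjoint intervals of time, so their values $\Opt_k$ sum to at most $C_{\Opt}(\rho)$. Hence $C_{\BAlg}(\rho)\le kC_{\Opt}(\rho)+3k^2\Delta$.

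\paragraph{Memory}
An execution may last forever, so we must show that it can forget points without restarting. Say that $w$ is \emph{supported} on $S\subseteq V$ if
\begin{equation}\label{support}
 w(X)=\min_{Y\text{ in }S}\{w(Y)+d(Y,X)\}\qquad\text{for every configuration }X .
\end{equation}
The function $w_0$ is supported on the initial positions. If $w_{i-1}$ is supported on $S$, then $w_i$ is supported on $S\cup\{r_i\}$. Indeed, an optimal solution can send one server from a configuration in $S$ to $r_i$ and postpone its other moves.

Suppose that the phase $\phi=r_{s+1},\dots,r_t$ violates \eqref{condition}. For every $X$,
\[
 w_t(X)\le\min w_s+\Opt_k(\phi)+2k\Delta<\min w_s+\Opt_{k-1}(\phi).
\]
A solution in which some server serves no request of $\phi$ costs at least the right-hand side. So in an optimal solution for $w_t(X)$, every server serves a request of $\phi$. The last requests of the $k$ servers form a configuration $Y$ with $w_t(X)=w_t(Y)+d(Y,X)$. Thus $w_t$ is supported on the points requested in $\phi$.

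Whatever the outcome of the test, it is therefore enough to store the set $S$ consisting of the requests of the previous and current phases and the server positions at the start of the current phase. If nonzero distances are at least $\delta$, a phase has at most $\lceil6k^3\Delta/\delta\rceil$ requests. Then $|S|\le13k^3\Delta/\delta$.

We store the work function on the at most $|S|^k$ configurations in $S$. When a request arrives, \eqref{support} extends this table to the new point and \eqref{rec} updates it. The two optima in \eqref{condition} are minimum-cost flow problems \cite{CKPV91} of size polynomial in $|\phi|$ and $k$. We have proved the following.

\begin{theorem}\label{main}
Let all nonzero distances lie in $[\delta,\Delta]$, with $\Delta$ known to the algorithm. For every request sequence,
\[
 C_{\BAlg}(\rho)\le k\,C_{\Opt}(\rho)+3k^2\Delta .
\]
Algorithm $\BAlg$ stores at most $13k^3\Delta/\delta$ points. Its memory and its time per request are $(k\Delta/\delta)^{O(k)}$.
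\end{theorem}

\section{Polynomial time for integer distances.}

Assume now that the distances are integers, so that $|S|\le13k^3\Delta$. We replace the table by a small network.

A \emph{network} is a digraph with nonnegative integer arc costs, $k$ sources, and $k$ sinks for each point of $S$. Sources have no entering arcs and sinks have no leaving arcs. For a set $X$ of $k$ sinks, let $c(X)$ be the least cost of $k$ vertex-disjoint paths from the sources to $X$. The network \emph{represents} $w$ if $c(X)-w(X)$ does not depend on $X$. To represent $w_0$, put a source at each server and join it to all sinks, with distances as costs.

\paragraph{Processing a request}
Append a new layer of sinks for $S\cup\{r_i\}$, with an arc of cost $d(y,x)$ from each old sink $y$ to each new sink $x$. By \eqref{support}, the result represents $w_{i-1}$ on the larger set. The move of WFA is now found by $k$ minimum-cost flow computations.

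Append a second such layer. This time add $2\Delta$ to all the new arcs, except those leaving one chosen sink of $r_i$. Since $w_i\le w_{i-1}+2\Delta$, some optimal system of paths uses the chosen sink. So the result represents $w_i$.

We then compress the network in two steps. After that, points that leave $S$ are forgotten by deleting their sinks.

\paragraph{Making the values small}
Form a bipartite graph whose rows are the non-sinks and whose columns are the non-sources. Each arc $uv$ gives an edge $(u,v)$ of the same cost. Each internal vertex $v$ gives an edge $(v,v)$ of cost $0$. Cycles have nonnegative cost, so $c(X)$ is the least cost of a perfect matching of the rows to the internal columns and $X$.

Fix a set $X_0$ of $k$ sinks, an optimal matching $\mu$ for it, and an optimal integer dual solution. Thus $\mathrm{cost}(u,v)\ge\alpha_u+\beta_v$ for the internal columns $v$ and for $v\in X_0$, with equality on $\mu$. For every sink $x$ put
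\[
 \beta_x=\min_u\{\mathrm{cost}(u,x)-\alpha_u\}.
\]
This agrees with the dual solution on $X_0$. By the form of the last layer, any two of these numbers differ by at most $\Delta$. Let $\beta$ be the least of them.

Subtract $\alpha_u+\beta_v$ from each edge $(u,v)$ with $v$ internal, and $\alpha_u+\beta$ from each edge $(u,x)$ with $x$ a sink. The costs stay nonnegative, and all values $c(X)$ change by the same constant. Now $c(X_0)\le k\Delta$, so $c(X)\le2k\Delta$ for every $X$.

Finally, identify each internal column with its partner in $\mu$, to which it is joined at cost $0$. Take the rows matched to $X_0$ as the sources. We obtain a network that represents $w_i$ and has all its values below $H=2k\Delta+1$.

\paragraph{Making the network small}
We use the cut-covering lemma of Kratsch and Wahlstr\"om \cite{KW20}, whose construction was derandomized by Koana and Kumabe \cite{KK26}. The appendix proves the form that we need. An $(A,B)$-cut is a set of vertices that meets every path from $A$ to $B$; it may contain vertices of $A$ and $B$.

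\begin{lemma}\label{cover}
Let $\Sigma$ and $T$ be disjoint vertex sets of a digraph, with no arcs entering $\Sigma$ or leaving $T$. In deterministic polynomial time one can find a set of at most $|\Sigma|+|T|+4|\Sigma|^2|T|$ vertices that contains a minimum $(A,B)$-cut for all $A\subseteq\Sigma$ and $B\subseteq T$.
\end{lemma}

We turn costs into cut sizes by the time expansion of Ford and Fulkerson \cite{FF58}. Take copies $(v,1),\dots,(v,H)$ of each vertex. Replace an arc $uv$ of cost $e$ by the arcs $(u,j)\to(v,j+e)$ with $j+e\le H$. Let $\Sigma$, $T$ and $B_X$ be the sets of copies of the sources, of the sinks, and of $X$.

There is a $(\Sigma,B_X)$-cut of size at most $kH-c(X)$. To see this, maximize $\sum_Q(H-\mathrm{cost}(Q))$ over families of disjoint paths $Q$ from sources to $X$. The maximum is $kH-c(X)$, because fewer than $k$ paths give at most $(k-1)H$. By minimum-cost flow duality there are integers $y_v\ge0$, with sum $kH-c(X)$, such that $\mathrm{cost}(Q)+y(Q)\ge H$ for every path $Q$ from a source to $X$.

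Let $D(v)$ be the least value of $\mathrm{cost}(Q)+y(Q-v)$ over paths $Q$ from a source to $v$. The copies $(v,j)$ with $D(v)<j\le D(v)+y_v$ form the cut. Indeed, by induction, a path from $\Sigma$ that avoids them has $j>D(v)+y_v$ at each of its vertices. In $B_X$ this would mean $j>H$.

Apply Lemma~\ref{cover} to the expanded graph. Keep the sources, the sinks, and every vertex that has a copy in the resulting set. For kept vertices $u\ne v$, create an arc $uv$ whose cost is that of a cheapest path from $u$ to $v$ with no kept interior vertex. Omit arcs of cost at least $H$. The values $c'$ of this new network satisfy $c'(X)\le c(X)$.

Conversely, take $k$ disjoint paths of total cost $c'(X)$ and expand them into walks of the old network. Their shifts in time are $kH-c'(X)$ walks from $\Sigma$ to $B_X$, no two of which share a copy of a kept vertex. Some minimum cut consists of such copies, and each walk meets it. So $kH-c'(X)\le kH-c(X)$, and hence $c'=c$.

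Since $|\Sigma|=kH$ and $|T|=k|S|H$, the new network has size polynomial in $k$ and $\Delta$, and its costs are below $H$. These bounds are restored after every request. This proves the following.

\begin{theorem}\label{poly}
If all distances are integers at most $\Delta$, the $k$-competitive algorithm $\BAlg$ has a deterministic implementation whose memory and time per request are polynomial in $k$ and $\Delta$.
\end{theorem}

\section{Constant time for two servers in every metric space.}

Let $k=2$ and let $V$ be arbitrary. Call a function $F:V\to\mathbb R$ \emph{admissible} if
\[
 |F(p)-F(q)|\le d(p,q)\le F(p)+F(q)\qquad\text{for all }p,q .
\]
Such a function is the distance from a virtual point. A \emph{cone} with apex $a$ and value $v_a$ is the function $v_a+d(a,\cdot)$. The triangle inequality gives the following fact.
\begin{itemize}
\item[$(*)$] Let $F$ be admissible and $\theta\ge0$. Suppose that finitely many cones satisfy $v_a\ge F(a)-\theta$ and $v_a+v_b\ge d(a,b)$ for all $a,b$, including $a=b$. Then the pointwise minimum of $F+\theta$ and these cones is admissible, and it is at least $F-\theta$.
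\end{itemize}

\paragraph{The basic rule}
We begin with a variant of the virtual-point algorithm of Chrobak and Larmore \cite{CLnew}. One server is at the last request $r$, the other is at $s$, and we hold an admissible function $F$. Initially $A_0=\{r,s\}$ and $F=d(s,\cdot)$. On a request $r'$, put
\[
 D=d(r,r'),\qquad x=\tfrac12\bigl(F(r)+D-F(r')\bigr).
\]
Then $0\le x\le\min\{D,F(r)\}$. If $D\le F(r')$, serve $r'$ from $r$ and put $g=F(r')-x$. Otherwise serve it from $s$ and put $g=D-F(r)+x$. In both cases $g$ is the larger of these two expressions, and $g\ge D-x\ge0$. By $(*)$, the function
\[
 F^+=\min\{F+x,\ \ F(r)-x+d(r,\cdot),\ \ g+d(r',\cdot)\}
\]
is admissible and is at least $F-x$.

We may assume that the off-line algorithm moves only the server that serves the request. Let its servers be at $r$ and $p$, and define
\[
 \Phi=2F(p)+F(r)+F(s)\ge0 .
\]
Pass from $F$ to $F^+$. In the first case we pay $D$, and the last two terms of $\Phi$ become at most $F(r')+F(s)$. In the second case we pay at most $F(s)+F(r')$, and they become at most $D$. Either way, our cost plus their increase is at most $D+F(r')-F(r)=2D-2x$.

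If the off-line algorithm moves from $r$, the first term grows by at most $2x$, for a total of $2D$. If it moves from $p$, the first term becomes at most $2F(r)-2x$, for a total of $2F(r')-2F(p)\le2d(p,r')$. So our cost plus the increase of $\Phi$ is at most twice the off-line cost.

This remains true if we replace $F^+$ by any smaller admissible function. If a replacement lowers the value at $r'$ by $e$, we may also add the constant $e/4$ to the function. We use this freedom to keep the description of $F$ bounded.

\paragraph{Epochs}
An epoch starts with the current function $F_0$, called its \emph{base}, and with the last request $r_0$. It has a clock $\theta$, initially $0$. It also has a list of \emph{anchors} $a$ with values $v_a$, initially just $r_0$ with value $F_0(r_0)$. We maintain
\begin{equation}\label{form}
 F=\min\Bigl\{F_0+\theta,\ \min_a\{v_a+d(a,\cdot)\}\Bigr\},\qquad v_a\ge F_0(a)-\theta,
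\end{equation}
and the cone of some anchor attains $F(r)$. We serve $r'$ by the basic rule and then update $F$ as follows.
\begin{enumerate}
\item If no anchor attains $F(r')$, append $r'$ to the list with value $F(r')=F_0(r')+\theta$.
\item If two anchors $a,b$, possibly equal, satisfy
\begin{equation}\label{test}
 F_0(a)+F_0(b)-2(\theta+x)<d(a,b),
\end{equation}
end the epoch and skip the remaining steps. The \emph{length} of the epoch is $\ell=\theta+x$, and the next base is $F^+$.
\item Choose an anchor attaining $F(r)$ and one attaining $F(r')$, possibly the same. \emph{Pull} them, that is, lower the value of each by $x$ (once only, if they coincide). Add $x$ to all other values and to $\theta$.
\item While some anchor $b$ and its predecessor $a$ in the list satisfy $v_b-d(a,b)\ge F_0(a)-\theta$, \emph{merge} them: set $v_a=\min\{v_a,\,v_b-d(a,b)\}$ and delete $b$.
\item If Step 4 lowered $F(r')$ by $e$, add $e/4$ to all values and to $\theta$.
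\end{enumerate}
Step 3 produces a function at most $F^+$. Its value at $r'$ is $F(r')-x$ and is attained by an anchor. Step 4 only lowers the function. The inequalities in \eqref{form} are preserved. Since \eqref{test} failed for all pairs, $(*)$ shows that the function stays admissible. So the analysis of $\Phi$ applies.

\paragraph{An epoch needs few anchors}
Steps 3 to 5 advance the clock by $x+e/4$. The value of the function at the last request changes from $F(r)$ to $F(r')-x-3e/4=F(r)+D-3(x+e/4)$. So, between requests,
\begin{equation}\label{straight}
 F(r)=F_0(r_0)+\lambda-3\theta,
\end{equation}
where $\lambda$ is the length of the path through the requests from $r_0$ to $r$.

For an anchor $b$, let $\theta_b$ be the clock when it was appended, $x_b$ the value of $x$ for that request, and $\lambda_b$ the length of the path up to $b$. For $r_0$ all three are $0$. Put $\tau_b=4\theta_b+2x_b$. Step 1, the definition of $x$ and \eqref{straight} give
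\begin{equation}\label{born}
 F_0(b)=F_0(r_0)+\lambda_b-\tau_b .
\end{equation}
Hence $F_0(a)+d(a,b)-F_0(b)\le\tau_b-\tau_a$ whenever $a$ precedes $b$.

Define $\kappa_a=v_a-F_0(a)+\theta-\tau_a$. When $b$ is appended, $\kappa_b=-2(\theta_b+x_b)$. When the clock advances by $y$, the number $\kappa_a$ is unchanged if $a$ is pulled, and otherwise it grows by $2y$. (No anchor is pulled in Step 5.) By the inequality after \eqref{born}, $b$ can be merged into its predecessor $a$ whenever $\kappa_b\ge-\tau_a$. After any merge, the new $\kappa_a$ is at least $\min\{\kappa_a,\kappa_b\}$.

Each current anchor stands for a block of consecutively appended anchors, namely itself and those merged into it. Let $\mu_b$ be the total advance of the clock, since $b$ was appended, during which the anchor standing for $b$ was not pulled. By induction,
\[
 \kappa_a\ge\min_{b\text{ in the block of }a}2(\mu_b-\theta_b-x_b).
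\]
Let $a_1,\dots,a_m$ be the list after Step 4. For $1<j<m$ we have $\kappa_{a_j}<-\tau_{a_{j-1}}\le-4\theta_{a_{j-1}}$. So the block of $a_j$ contains an element $b_j$ with
\[
 \mu_{b_j}+2\theta_{a_{j-1}}<\theta_{b_j}+x_{b_j}\le\theta_{a_{j+1}} .
\]
Suppose that $m\ge9$. Taking $j=6$ and $j=8$ gives $\theta\ge\theta_{a_9}>4\theta_{a_5}$. On the other hand, $b_2,b_3,b_4$ have always been in different blocks, and at most two anchors are pulled at a time. Therefore
\[
 \theta-\theta_{a_5}\le\mu_{b_2}+\mu_{b_3}+\mu_{b_4}<3\theta_{a_5},
\]
a contradiction. Thus there are at most $8$ anchors after Step 4, and at most $9$ at any time.

When the epoch ends, $F^+$ is therefore the minimum of $F_0+\ell$ and at most $11$ cones, whose apexes are the anchors, $r$ and $r'$. We call these the cones of the epoch. For every anchor $a$ we have
\begin{equation}\label{epoch}
 F^+\ge F_0-\ell,\qquad F_0(r_0)<5\ell,\qquad F_0(a)\le F^+(r')+3\ell .
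\end{equation}
The first inequality follows from \eqref{form} and $F^+\ge F-x$. For the second, \eqref{born} gives $F_0(a)\ge F_0(r_0)+d(r_0,a)-4\ell$; substitute this for both anchors in \eqref{test}. For the third, \eqref{straight} gives
\[
 F^+(r')\ge F(r')-x=F_0(r_0)+\lambda+D-3\ell,
\]
while \eqref{born} gives $F_0(a)\le F_0(r_0)+\lambda+D$.

\paragraph{Forgetting old epochs}
Group the epochs into rounds of $J=700$. Within a round, let $F_i$ and $\ell_i$ be the base and the length of epoch $i$. Let $F_{J+1}$ be the final function, and put $R_i=\ell_i+\dots+\ell_J$. By \eqref{epoch}, all lengths are positive.

We claim that there are an index $i\le J$ and an apex $o$ of a cone of the round such that
\begin{equation}\label{drop}
 F_i(o)\le R_i .
\end{equation}
Suppose not. The starting point of each epoch is an apex, so \eqref{epoch} gives $R_i<5\ell_i$. Hence $R_{i+1}<\frac45R_i$.

Fix $i$ with $12\le i<J$. Then $R_i<R_1/10<\ell_1/2$. Let $a,b$ be the anchors that end epoch $i$ in \eqref{test}. By \eqref{epoch} we have $F_i(a)<5\ell_{i+1}+3\ell_i\le5R_i$, and
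\[
 F_2(a)\le F_i(a)+R_2-R_i<R_2+4R_i<R_1+\ell_1<F_1(a)+\ell_1 .
\]
So $F_2(a)$ is attained by a cone of the first epoch. If $c$ is its apex, then $F_2(a)\ge F_2(c)+d(c,a)>R_2+d(c,a)$. It follows that
\[
 d(c,a)+R_i<F_i(a)<5R_i .
\]
The same holds for $b$ with an apex $c'$ of the first epoch. By \eqref{test} and admissibility,
\[
 d(c,a)+d(c',b)+2R_{i+1}<d(a,b)\le F_i(a)+F_i(b)<10R_i .
\]
The triangle inequality now gives
\[
 2R_{i+1}<d(c,c')<18R_i .
\]
Since $18\,(4/5)^{10}<2$, one pair $\{c,c'\}$ can satisfy this for at most $11$ indices $i$. There are at most $55$ pairs of distinct apexes, but there are $688>11\cdot55$ indices. This contradiction proves \eqref{drop}.

At the end of the round we find such $i$ and $o$. The function $F_{J+1}$ is the minimum of $F_i+R_i$ and at most $11J$ cones $v_a+d(a,\cdot)$. These are the cones of epochs $i,\dots,J$, each raised by the lengths of the later epochs. In this minimum we replace $F_i+R_i$ by
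\[
 G=\max\Bigl\{d(o,\cdot),\ \max_a\{d(a,\cdot)-v_a\}\Bigr\}.
\]
This can only lower the function. Indeed $d(o,p)\le F_i(p)+R_i$ by \eqref{drop}, and
\[
 d(a,p)\le F_{J+1}(a)+F_{J+1}(p)\le v_a+F_i(p)+R_i .
\]
The new function is admissible. It is $1$-Lipschitz, and it remains to check the inequality $d(p,q)\le F(p)+F(q)$ for each pair of its pieces. For $G$ and $G$ it holds because $G\ge d(o,\cdot)$. For $G$ and a cone it holds because $G\ge d(a,\cdot)-v_a$. For two cones it holds because both lie above $F_{J+1}$.

We take this function as the first base of the next round. It is described by at most $11J+1$ points and does not refer to any earlier base. During a round we store only this description, the cones and lengths of the round, the current anchors, and the server positions. So $F$ can be evaluated and updated in $O(1)$ steps. Initially $\Phi$ is the distance between the two servers, and we obtain the last result.

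\begin{theorem}\label{two}
There is a deterministic $2$-server algorithm that, in every metric space and from every initial configuration $\{a_1,a_2\}$, pays at most $2\,C_{\Opt}(\rho)+d(a_1,a_2)$. It stores $O(1)$ points and real numbers and performs $O(1)$ operations per request, with absolute constants.
\end{theorem}

\section*{Appendix. Covering minimum cuts deterministically.}

We prove Lemma~\ref{cover} for completeness and claim no novelty for it. The argument is that of \cite{KW20}. As in \cite{KK26}, random matrices are replaced by explicit block matrices, which come from the Wronskian method of Chatterjee, Ghosh, Gurjar, Raj and Thierauf \cite{CGGRT26}.

\paragraph{A block matrix}
Take a bipartite graph with at most $n$ vertices on each side. Put $b=2n^2$ and $e=n(n+b)$. Assign distinct integers $\alpha_i,\beta_j\in[1,2n]$ to the left and right vertices. The matrix $M$ has $b$ rows for each left vertex $i$, indexed by the polynomials $(x-\alpha_i)^{e+l}$ with $0\le l<b$. It has $b+2n$ columns for each right vertex $j$. If $ij$ is an edge, block $(i,j)$ lists the derivatives of orders $0,\dots,b+2n-1$ of these polynomials at $\beta_j$. Otherwise the block is zero.

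If a set $I$ of left vertices can be matched into a set $I'$ of right vertices, then $M[I,I']$ has independent rows. Suppose otherwise. A dependence gives nonzero polynomials $P_i$ for some $s\ge1$ vertices of $I$. Each $P_i$ has degree less than $e+b$ and vanishes to order at least $e$ at $\alpha_i$. For each $j\in I'$, the sum of the $P_i$ over the neighbors of $j$ vanishes to order at least $b+2n$ at $\beta_j$.

Let $s'$ be the dimension of the span of the $P_i$. The Wronskian of this span is nonzero and has degree less than $s'(e+b)$. It vanishes to order more than $m-n$ wherever a nonzero member of the span vanishes to order $m$. So $s(e-n)<s'(e+b)$, which forces $s'=s$. The sums belonging to the $s$ matching partners are then nonzero. Hence the Wronskian has more than $s(e-n)+s(b+n)=s(e+b)$ zeros, a contradiction.

\paragraph{Essential vertices}
Let $W$ be the vertex set of the digraph, with loops discarded, and let $n=2|W|$. Call $v\notin\Sigma\cup T$ \emph{essential} if, for some $A$ and $B$, it lies in every minimum $(A,B)$-cut.

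Form a bipartite graph with left side $W$. Its right side has two vertices $u$ and $u'$ for each $u\in W\setminus\Sigma$. Its edges are $(u,u)$ for these $u$, and $(t,u)$ and $(t,u')$ for each arc $tu$. Let $E$ be the space of row vectors $y=(y_u)_{u\in W}$ with $yM[W,W\setminus\Sigma]=0$. The edges $(u,u)$ form a matching, so $y$ is determined by its blocks on $\Sigma$. Thus $\dim E\le|\Sigma|b$. Define the linear map $g_u(y)=yM[W,u']$ on $E$.

Let $v$ be essential for $(A,B)$, and let $C$ be a minimum $(A,B)$-cut. Let $E_C$ consist of the $y\in E$ that vanish on $C\cup(\Sigma\setminus A)$. This subspace has two properties.

First, let $U$ be the set of vertices outside $C\cup\Sigma$ that cannot be reached from $A$ while avoiding $C$. Their in-neighbors lie in $U\cup C\cup(\Sigma\setminus A)$, and $M[U,U]$ has independent rows. So every $y\in E_C$ vanishes on $U$. Hence $g_u$ vanishes on $E_C$ for all $u\in U$.

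Second, $g_v$ has rank at least $b/2$ on $E_C$. To see this, add to the digraph a vertex $v'$ with the same in-neighbors as $v$ and no leaving arcs. There are $|C|+1$ disjoint paths from $A$ to $C+v'$. Otherwise a set $C'$ of at most $|C|$ vertices separates $A$ from $C+v'$. Then $C'-v'$ is an $(A,B)$-cut, so $C'$ is a minimum cut, omits $v'$, and contains $v$. Since $C'$ blocks all paths to $v'$, the set $C'-v$ blocks all paths to $v$. So $C'-v$ is a smaller $(A,B)$-cut, which is impossible.

Match each non-final vertex of these paths to its successor. Match each vertex of $W\setminus\Sigma$ that is off the paths to itself. This matches $|W\setminus\Sigma|+1$ left vertices outside $C\cup(\Sigma\setminus A)$ into $(W\setminus\Sigma)+v'$. The rank of $g_v$ on $E_C$ is therefore at least
\[
 (|W\setminus\Sigma|+1)\,b-|W\setminus\Sigma|\,(b+2n)\ge b-n^2=b/2 .
\]

\paragraph{Removing a vertex}
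Reverse the arcs and exchange the roles of $(\Sigma,A)$ and $(T,B)$. This gives $E'$, $g'_u$ and $E'_C$ in the same way. Let $E''$ be the space of polynomials of degree less than $|\Sigma|$. Let $g''_u$ be evaluation at an integer assigned to $u$, with distinct integers for distinct vertices. Since $|C|\le|\Sigma|$, some $Q\in E''$ vanishes on $C-v$ but not at $v$.

Put $G_u=g_u\otimes g'_u\otimes g''_u$ for $u\notin\Sigma\cup T$. Every such $u\ne v$ lies in $C-v$, or is cut off from $A$, or is cut off from $B$. So $G_u$ vanishes on $E_C\otimes E'_C\otimes\langle Q\rangle$, whereas $G_v$ has rank at least $b^2/4$ there.

Intersect the kernels of the maps $G_u$ one at a time. Every essential vertex lowers the dimension by at least $b^2/4$, and the initial dimension is at most $|\Sigma|^2|T|b^2$. If more than $4|\Sigma|^2|T|$ vertices lie outside $\Sigma\cup T$, Gaussian elimination thus finds one that is not essential.

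Join the in-neighbors of that vertex to its out-neighbors and delete it. The cuts of the new digraph are the old cuts that avoid the deleted vertex, so no minimum cut size changes. We repeat until at most $4|\Sigma|^2|T|$ vertices remain outside $\Sigma\cup T$. The remaining vertices form the set required by Lemma~\ref{cover}. \qed

\end{document}
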